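# The computational cost of doubly-robust completion of missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** When binary responses are missing at random, the augmented inverse probability weighted risk is doubly robust, but it has negative weights and need not be convex. The usual remedy is a *completion*: a probability distribution, obtained by weighting, imputing or simulating, whose risk replaces the augmented one. We determine the computational cost of this remedy. First, consider the misclassification risk over any class of polynomial VC dimension. A doubly-robust completion supported on the observed covariates is computable in polynomial time if and only if the class is agnostically learnable in polynomial time. Second, we allow arbitrary completions and study kernel machines with the hinge loss or a related loss, and a linear or Gaussian kernel on a sphere of growing dimension. Let the two working models have uniform errors $n^{-a_1}$ and $n^{-a_2}$, with $0<a_1,a_2<1/2$. The augmented risk, and a computationally unrestricted completion, estimate the risk over a fixed-radius kernel ball at the rate $n^{-\min(a_1+a_2,1/2)}$. If learning parity with noise is hard, the best exponent for polynomial-time completions is $\max(a_1,a_2)$, which plain weighting or plain imputation already attains.

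**Keywords and phrases:** Kernel machines, missing responses, double robustness, plug-in estimator, agnostic learning, computational lower bound.

## 1. Introduction

This paper concerns supervised learning when the response is missing at random. A survey agency, for example, may hold covariates for every unit and responses for only some. It has one working model for the probability of responding and another for the response, and it trusts that at least one is right. It would like to release a completed file on which analysts can evaluate or train prediction rules with standard software. The same problem arises for counterfactual outcomes, with treatment in the role of responding.

The augmented inverse probability weighted (AIPW) estimator of Robins et al. (1994) is consistent when either working model is correct. Liu and Goldberg (2020) built kernel machines on it and identified two requirements. The estimated risk must converge uniformly over the function class, and it must be convex. The second requirement is the difficult one, because augmentation gives negative weight to some pairs of covariate and label. They proved convexity for the quadratic loss and left other losses open.

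One can secure convexity for every convex loss at once by using the risk of an actual probability distribution. We call such a distribution a completion. Nonnegative weighting, multiple imputation, targeted plug-in estimation and synthetic data are all of this form. For a single mean, doubly-robust estimators of this kind are well understood (van der Laan and Rubin, 2006; Tan, 2010; Han and Ding, 2026).

For a whole risk function, van der Laan et al. (2024) introduced uniform plug-in estimators, with convexity as a main motivation. They and Vansteelandt and Morzywołek (2023) adjust the outcome model along a sieve. Kim et al. (2022) adjust a predictor using a learning oracle. Luedtke and Fukumizu (2025) obtain doubly-robust generative models by empirical risk minimization. These constructions leave open whether a completion can match the AIPW risk in polynomial time when the dimension grows. Statistically, nothing stands in the way (Lemma 3.1).

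Our first contribution is a characterization for completions that reweight and relabel the observed covariates. Take any class of classifiers of polynomial VC dimension. Such a completion can be doubly robust for the misclassification risk, in polynomial time, exactly when the class is agnostically learnable in polynomial time (Theorem 4.2). This equivalence uses no hardness assumption. The difficulty comes from double robustness itself: the problem is trivial with complete data, and also when one knows which working model is correct.

Our second contribution covers all completions, including those that create new covariates. It assumes that learning parity with noise is hard. It applies to losses with a knot, such as the hinge and pinball losses, and to linear or Gaussian kernels on a sphere of growing dimension. For working-model errors $n^{-a_1}$ and $n^{-a_2}$ with $0<a_1,a_2<1/2$, the uniform errors in the risk are as follows (Theorem 4.3 and Corollary 4.2).

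| Estimator of the risk function | Rate |
|---|---|
| AIPW: signed weights, polynomial time | $n^{-\min(a_1+a_2,1/2)}$ |
| Completion, unrestricted time | $n^{-\min(a_1+a_2,1/2)}$ |
| Completion, polynomial time | $n^{-\max(a_1,a_2)}$, and no better exponent |

In this setting, two working models of accuracy $n^{-1/4}$ give root-$n$ accuracy to AIPW. They give only the exponent $1/4$ to a polynomial-time completion.

To our knowledge, one-step and plug-in estimation have not previously been separated computationally. The structure-agnostic lower bounds of Balakrishnan et al. (2023) and Gu et al. (2026) apply to both kinds of estimator alike. The computational barrier of Bhattacharya and Sen (2025) comes from interference between units. The closest earlier equivalence is between multicalibration and weak agnostic learning (Hébert-Johnson et al., 2018). There the output must predict at new covariate values, whereas a completion need not predict anything.

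Several tools in the proofs are borrowed. The passage from a test to a predictor is the hybrid argument of Yao (1982), as used by Vadhan (2017) and Kothari and Livni (2018). Tying synthetic records to real ones by signatures is due to Dwork et al. (2009) and Ullman and Vadhan (2011), in work on privacy. Goel et al. (2017) used noisy parities to obtain hardness for hinge-shaped functions. The new step is Theorem 4.1, which extracts a learner from any doubly-robust weighting whose total absolute weight is smaller than that of AIPW by a fixed margin.

Section 2 sets up the problem and Section 3 gives the upper bounds. Section 4 states the main results, and Section 5 discusses their scope. The proofs are in Appendix A.

## 2. Preliminaries

Let $X\in\mathcal X$ be the covariates, $Y\in\{-1,1\}$ the response, and $R\in\{0,1\}$ the indicator that $Y$ is observed. The data are $n$ independent copies of $(X,O)$, where $O=RY\in\{0,1,-1\}$. Put
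$$\pi^0(x)=\mathrm P(R=1\mid X=x),\qquad \mu^0(x)=\mathrm E(Y\mid X=x).$$
Fix a constant $c\in(0,1/4]$.

**Assumption 2.1.** *Given $X$, the variables $R$ and $Y$ are independent, and $\pi^0\ge c$.*

The working models $\widehat\pi:\mathcal X\to[c,1]$ and $\widehat\mu:\mathcal X\to[-1,1]$ are fixed functions, for example fitted on separate data. Let $\mathcal P(\epsilon_1,\epsilon_2)$ be the set of distributions that satisfy Assumption 2.1 and
$$\|\pi^0-\widehat\pi\|_\infty\le\epsilon_1,\qquad \|\mu^0-\widehat\mu\|_\infty\le\epsilon_2 .$$
The law of $X$ is unrestricted. Define
$$\mathcal P_{\rm DR}(\epsilon)=\mathcal P(\epsilon,0)\cup\mathcal P(0,\epsilon).$$
In this model one working model is exact and the other is within $\epsilon$. The classical doubly-robust model is $\mathcal P_{\rm DR}(2)$.

For a loss $L$ and a finite signed measure $Q$ on $\mathcal X\times\{-1,1\}$, write $\mathcal R_{L,Q}(f)=\int L(y,f(x))\,dQ$.

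**Definition 2.1.** *A completion is a randomized algorithm that receives the data and the working models and returns a probability distribution $\widehat P$ on $\mathcal X\times\{-1,1\}$. It is in-sample if $\widehat P$ is supported on $\{X_1,\dots,X_n\}\times\{-1,1\}$.*

The output may be a weighted list or a circuit that samples from $\widehat P$. The algorithm may know $\epsilon_1$ and $\epsilon_2$, and it may refit the working models in any way. For a function class $\mathcal F$, define
$$\mathrm{Err}=\mathrm E\sup_{f\in\mathcal F}\big|\mathcal R_{L,\widehat P}(f)-\mathcal R_{L,P}(f)\big|,\qquad \mathrm{Bias}=\sup_{f\in\mathcal F}\big|\mathrm E\mathcal R_{L,\widehat P}(f)-\mathcal R_{L,P}(f)\big|.$$
Clearly $\mathrm{Bias}\le\mathrm{Err}$. Our upper bounds are for Err, and our lower bounds hold already for Bias.

Problems are indexed by a dimension $d$, and covariates have descriptions of length $\mathrm{poly}(d)$. Evaluating a working model or a kernel counts as one operation. We disregard exponentially small rounding errors.

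**Definition 2.2** (Kearns et al., 1994)**.** *Classes $\mathcal G_d$ of $\{-1,1\}$-valued functions are agnostically learnable in polynomial time if some algorithm does the following in time $\mathrm{poly}(d,1/b,1/\beta)$. Given examples from any distribution of $(X,Z)$ with $Z\in\{-1,1\}$, it returns a classifier whose error is within $b$ of the best in $\mathcal G_d$, with probability at least $1-\beta$. The classifier is a circuit and need not belong to $\mathcal G_d$.*

## 3. Kernel machines on completed data

Let $k$ be a kernel with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Let $\mathcal F=\{f:\|f\|_{\mathcal H}\le B\}$, and let $L(y,\cdot)$ be finite and convex. Write
$$L(y,t)=L_0(t)+yL_1(t),\qquad L_1(t)=\{L(1,t)-L(-1,t)\}/2.$$

### 3.1. The augmented risk

For $q\in\mathbb R^n$, let $Q_q$ put mass $(1+yq_i)/(2n)$ at $(X_i,y)$. It is a probability distribution when $q\in[-1,1]^n$. Define the pseudo-responses
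$$\widetilde Y_i=\widehat\mu(X_i)+\frac{R_i\{Y_i-\widehat\mu(X_i)\}}{\widehat\pi(X_i)}.$$
They satisfy
$$\mathrm E(\widetilde Y\mid X)-\mu^0=(\pi^0/\widehat\pi-1)(\mu^0-\widehat\mu).\tag{3.1}$$
The augmented empirical risk of Liu and Goldberg (2020) is $\mathcal R_{L,Q_{\widetilde Y}}$. Its weights are negative wherever $|\widetilde Y_i|>1$.

### 3.2. Four completions

The *weighted* completion gives the complete cases weights proportional to $1/\widehat\pi(X_i)$. It is arbitrary if there are no complete cases. The *imputed* completion is $Q_q$ with $q_i=\widehat\mu(X_i)$.

The *projected* completion is $Q_q$, where $q\in[-1,1]^n$ minimizes
$$\sup_{f\in\mathcal F}\big|\mathcal R_{L,Q_q}(f)-\mathcal R_{L,Q_{\widetilde Y}}(f)\big|.$$

The *kernel-matched* completion uses the kernel $k'=1/(2-k)$, following Shalev-Shwartz et al. (2011). Let $\mathcal H'$ be its Hilbert space and put
$$\Gamma(q)=\Big\|\frac1n\sum_{i=1}^n q_ik'(X_i,\cdot)\Big\|_{\mathcal H'}.$$
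Choose $q\in[-1,1]^n$ to minimize $\Gamma(q-\widetilde Y)$, to accuracy $n^{-1/2}$, subject to $|q_i-\widehat\mu(X_i)|\le\epsilon_2$. Return $Q_q$. This is a convex quadratic program and is solved in polynomial time.

**Lemma 3.1.** *Let $P\in\mathcal P(\epsilon_1,\epsilon_2)$ and $\rho_n=n^{-1/2}+\epsilon_1\epsilon_2$. The following hold with a constant $C$ that depends only on $L$, $B$ and $c$.*

1. *The augmented risk has $\mathrm{Err}\le C\rho_n$.*
2. *The weighted completion has $\mathrm{Err}\le C(n^{-1/2}+\epsilon_1)$, and the imputed completion has $\mathrm{Err}\le C(n^{-1/2}+\epsilon_2)$.*
3. *The projected completion has $\mathrm{Err}\le C\rho_n$.*
4. *The kernel-matched completion has $\mathrm{Err}\le C^m\rho_n+C\epsilon_2/m$ for every integer $m\ge1$. If $L_1$ is a polynomial, then $\mathrm{Err}\le C\rho_n$.*

**Remark 3.1.** The function $L_1$ is linear for the quadratic and logistic losses. For these losses and a kernel fixed in advance, a polynomial-time completion therefore attains the AIPW rate. For the hinge loss, the lemma gives that rate only for the projected completion, for which it provides no efficient algorithm.

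## 4. Theoretical results

### 4.1. Assumptions and conditions

For $I\subset\{1,\dots,\ell\}$, let $\chi_I(x)=\prod_{j\in I}x_j$ on $\{-1,1\}^\ell$. The next assumption is the standard hardness of learning parity with noise (Blum et al., 1993). Theorems 4.1 and 4.2 do not use it.

**Assumption 4.1.** *There is a constant $\eta\in(0,1/2)$ with the following property. Draw $I$ uniformly. Let $X$ be uniform on $\{-1,1\}^\ell$, and let $Z$ be $\chi_I(X)$ with its sign flipped independently with probability $\eta$. Polynomial-size circuits distinguish polynomially many such pairs from uniform pairs only with advantage $\ell^{-\omega(1)}$.*

The two conditions below are needed only in Section 4.3.

**Condition 4.1.** *There are an integer $p\ge1$, a number $h_0>0$, and for each $y\in\{-1,1\}$ numbers $t_y$ and $J_y\neq0$, such that*
$$L(y,t)-J_y(t-t_y)_+^p\qquad\text{and}\qquad L(-y,t)$$
*are polynomials of degree at most $p$ on $[t_y-h_0,t_y+h_0]$.*

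**Condition 4.2.** *The space $\mathcal X$ is the unit sphere of $\mathbb R^d$. For both values of $y$, the class $\mathcal F$ contains every function $x\mapsto b_0+\langle w,x\rangle$ with $|b_0-t_y|+\|w\|\le h_0$.*

**Remark 4.1.** Condition 4.1 says that each label has a knot which the other label lacks. It holds with $p=1$ for the hinge, pinball and $\varepsilon$-insensitive losses. It holds with $p=2$ for the squared hinge loss and Huber's regression loss.

Condition 4.2 holds for the linear kernel $(1+\langle x,x'\rangle)/2$ once $B$ exceeds a constant independent of $d$. The same is true for a Gaussian kernel of fixed width. On the sphere, that kernel is a power series in $\langle x,x'\rangle$ with positive coefficients that do not depend on $d$.

### 4.2. Theoretical results for in-sample completions

A *weighting rule* is a randomized map from $n\ge2$ observations to numbers $W_1,\dots,W_n\in[-1,1]$. It has *mass at most* $\Lambda$ if $\mathrm E\sum_i|W_i|\le\Lambda$ whenever both working models are correct.

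An in-sample completion defines a rule of mass at most one. Take $W_i=\widehat P\{(X_i,1)\}-\widehat P\{(X_i,-1)\}$, assigning a repeated covariate value to its first occurrence. Then $\sum_iW_ig(X_i)=\int yg(x)\,d\widehat P$.

**Theorem 4.1.** *Let $\widehat\pi\equiv\widehat\mu\equiv1/2$ and $1\le\Lambda<9/8$. There are a constant $\gamma_\Lambda>0$ and a learner with the following property. The learner receives $\alpha\in(0,1]$, $\epsilon\in(0,1/4]$, a weighting rule of mass at most $\Lambda$, and examples from any distribution of $(X,Z)$ with $Z\in\{-1,1\}$. It uses $\mathrm{poly}(n,1/\alpha,1/\epsilon)$ examples, calls to the rule and further operations.*

*Suppose that some $g:\mathcal X\to[-1,1]$, unknown to the learner, satisfies $|\mathrm E\{Zg(X)\}|\ge\alpha$ and*
$$\sup_{P\in\mathcal P_{\rm DR}(\epsilon)}\Big|\mathrm E_P\sum_{i=1}^nW_ig(X_i)-\mathrm E_P\{Yg(X)\}\Big|\le\gamma_\Lambda\alpha\epsilon.\tag{4.1}$$
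*Then, with probability at least $2/3$, the learner returns a function $f:\mathcal X\to[-1,1]$, evaluable at the same polynomial cost, with*
$$\mathrm E\{Zf(X)\}\ge\gamma_\Lambda\alpha^3\epsilon^2/n^3 .$$

**Remark 4.2.** The threshold $9/8$ is exact. For these working models and $n\ge3$, the AIPW weights $W_i=\widetilde Y_i/n$ form a rule of mass $9/8$. They have no bias for any $g$, and they plainly cannot yield a learner for every $g$.

The proof studies the weight given to one observation, averaged over the other $n-1$. The labels $Z$ are used to perturb those other observations. If the average weight reacts, the rule has detected the labels, and this gives a predictor. If it does not react, double robustness forces it to imitate the AIPW weight, for which it has too little mass.

**Theorem 4.2.** *Let $\mathcal G_d$ be classes of $\{-1,1\}$-valued functions with VC dimension at most $\mathrm{poly}(d)$. Take $\mathcal F=\mathcal G_d$ and the misclassification loss. The following are equivalent.*

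1. *There is an in-sample completion which, given $b>0$ and any working models, uses $\mathrm{poly}(d,1/b)$ observations and time and has $\mathrm{Err}\le b$ throughout $\mathcal P_{\rm DR}(2)$.*
2. *There is an in-sample completion with the same cost that has $\mathrm{Bias}\le b$ throughout $\mathcal P_{\rm DR}(1/4)$ when $\widehat\pi\equiv\widehat\mu\equiv1/2$.*
3. *The classes $\mathcal G_d$ are agnostically learnable in polynomial time.*

**Remark 4.3.** Hardness results for agnostic learning now transfer to completions. For example, Daniely (2016) assumes that refuting random $K$-XOR formulas is hard. He shows that no polynomial-time learner on $\{-1,1\}^d$ then achieves error $1/2-1/\mathrm{poly}(d)$, even when some halfspace has error at most $1/4$. Under his assumption, Theorem 4.1 applies with $\alpha=1/2$ and $\epsilon=1/4$. It shows that, for linear classifiers, every polynomial-time in-sample completion with $n=\mathrm{poly}(d)$ has worst-case Bias at least $\gamma_1/16$ for infinitely many $d$.

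The bias also affects the fitted machine when the analyst chooses the kernel after the data are completed. This happens even for the quadratic loss.

**Corollary 4.1.** *Let Assumption 4.1 hold. Let $\mathcal X=\{-1,1\}^\ell$, $\widehat\pi\equiv\widehat\mu\equiv1/2$ and $\epsilon\le1/4$, with $n\ge2$ and $1/\epsilon$ polynomially bounded in $\ell$. Fix a polynomial-time in-sample completion. For every large $\ell$ there are $I$ and $P\in\mathcal P_{\rm DR}(\epsilon)$ with the following property. The least-squares kernel machine with kernel $\chi_I(x)\chi_I(x')$ and penalty $\lambda$, fitted to $\widehat P$, has expected excess regularized risk at least*
$$\{\gamma_1(1-2\eta)\epsilon\}^2/(1+\lambda).$$
*The doubly-robust kernel machine of Liu and Goldberg (2020) has expected excess regularized risk $O(1/n)$ for all such $I$ and $P$.*

### 4.3. Theoretical results for arbitrary completions

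We now fix the kernel in advance and let the completion place its mass anywhere.

**Theorem 4.3.** *Let Assumption 4.1 and Conditions 4.1 and 4.2 hold, and let $\widehat\pi\equiv\widehat\mu\equiv1/2$. Fix $a\ge0$ and $\delta>0$, and put $\epsilon_n=n^{-a}/4$. Consider any completion that runs in time $\mathrm{poly}(n,d)$. For infinitely many $n$ there are $d\le n^\delta$ and $P\in\mathcal P_{\rm DR}(\epsilon_n)$ such that*
$$\mathrm{Bias}>n^{-\delta}\epsilon_n .$$

With $a=0$, the theorem rules out every polynomial rate, uniform in the dimension, in the classical doubly-robust model. The augmented risk has the rate $n^{-1/2}$ in that model.

**Corollary 4.2.** *Take $L$ and $\mathcal F$ as in Section 3, with $B$ fixed. Let Assumption 4.1 and Conditions 4.1 and 4.2 hold, and let $0<a_1,a_2<1/2$. Consider the worst case of $\mathrm{Err}$ over $d\le n$, the working models, and $P\in\mathcal P(n^{-a_1},n^{-a_2})$.*

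1. *The augmented risk and the projected completion attain $O(n^{-\min(a_1+a_2,1/2)})$.*
2. *The weighted or the imputed completion attains $O(n^{-\max(a_1,a_2)})$.*
3. *No polynomial-time completion attains $O(n^{-\max(a_1,a_2)-\delta})$ for any $\delta>0$.*

**Remark 4.4.** For $a<1/2$ and the kernel balls of Section 3, the factor $n^{-\delta}$ in Theorem 4.3 cannot be replaced by a constant. In Lemma 3.1(4), take $m$ to be a small multiple of $\log n$. This gives $\mathrm{Err}=O(\epsilon_n/\log n)$ on $\mathcal P_{\rm DR}(\epsilon_n)$ in polynomial time.

## 5. Conclusion and discussion

The negative weights of the augmented loss let it be doubly robust over a whole function class without locating the errors of the working models. An in-sample completion with the same guarantee must in effect locate those errors, since it yields an agnostic learner. Under Assumption 4.1, creating new covariates does not improve the exponent for the hinge loss and its relatives.

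The lower bounds are worst-case statements in growing dimension. They do not conflict with sieve constructions in fixed dimension. They concern a distribution that must serve many functions, and they do not say that a single doubly-robust decision function is hard to compute. For that task one can work directly with the signed objective, for example by stochastic gradients (Yu et al., 2025). We do not know for which classes Theorem 4.2 remains true without the in-sample restriction.

## Appendix A: Proofs

### A.1. Proof of Lemma 3.1

Write $\|Q\|=\sup_{f\in\mathcal F}|\mathcal R_{L,Q}(f)|$ and $q^0_i=\mu^0(X_i)$. The functions $L_0$ and $L_1$ are bounded and Lipschitz on $[-B,B]$. The Rademacher complexity of $\mathcal F$ is at most $B/\sqrt n$. If the pairs $(X_i,q_i)$ are i.i.d. with $|q_i|\le3/c$, symmetrization and contraction give
$$\mathrm E\|Q_q-P\|\le C\big\{n^{-1/2}+\mathrm E|\mathrm E(q_1\mid X_1)-\mu^0(X_1)|\big\}.\tag{A.1}$$
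Together with (3.1), this proves part 1 and the bound for imputation. It also gives $\mathrm E\|Q_{q^0}-P\|\le Cn^{-1/2}$.

The same argument bounds the error of the unnormalized weighted measure by $C(n^{-1/2}+\epsilon_1)$. Normalizing changes its risk by at most $C|n^{-1}\sum_iR_i/\widehat\pi(X_i)-1|$, whose mean obeys the same bound. This proves part 2.

For part 3, the vector $q^0$ is feasible. Hence
$$\|Q_q-P\|\le\|Q_{q^0}-Q_{\widetilde Y}\|+\|Q_{\widetilde Y}-P\|\le\|Q_{q^0}-P\|+2\|Q_{\widetilde Y}-P\|.$$

For part 4, $q^0$ is again feasible, so $\Gamma(q-q^0)\le2\Gamma(\widetilde Y-q^0)+n^{-1/2}$. Since $k'(x,x)\le1$, a variance calculation and (3.1) give $\mathrm E\Gamma(q-q^0)\le C\rho_n$.

The expansion $k'=\sum_{j\ge0}2^{-j-1}k^j$ shows that $\|f^j\|_{\mathcal H'}\le2^{(j+1)/2}B^j$ for $f\in\mathcal F$. Also $|q_i-q_i^0|\le2\epsilon_2$. Thus, for any polynomial $r(t)=\sum_jr_jt^j$,
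$$\|Q_q-Q_{q^0}\|\le\Gamma(q-q^0)\sum_j|r_j|2^{(j+1)/2}B^j+2\epsilon_2\sup_{|t|\le B}|L_1(t)-r(t)|.$$
If $L_1$ is a polynomial, take $r=L_1$. In general, Jackson's theorem gives $r$ of degree at most $m$ with uniform error at most $C/m$. This polynomial is bounded by a constant on $[-B,B]$, so its Chebyshev expansion gives $\sum_j|r_j|B^j\le C^m$. Enlarging $C$ completes the proof. $\square$

### A.2. Learning on a set of constant probability

Fix the rule, $g$, $\alpha$ and $\epsilon$ as in Theorem 4.1. Put
$$\sigma=(9/8-\Lambda)/3,\qquad b=\alpha\epsilon\sigma^2/96,$$
and suppose that the left side of (4.1) is at most $b$.

**Lemma A.1.** *Let $(X,Z)$ have any distribution, with covariate law $D$, and let $\beta\in(0,1)$. At cost $\mathrm{poly}(n,1/\alpha,1/\epsilon,1/\beta)$, and without knowing $g$, one can construct a set $S$ and a sampler of random functions $f:\mathcal X\to[-1,1]$. With probability at least $1-\beta$ over the construction, both statements below hold.*

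1. *$D(S)\ge\sigma/2$.*
2. *If $|\mathrm E\{Zg(X)1_S(X)\}|\ge\alpha\sigma/4$, then, averaging also over the draw of $f$,*
$$\mathrm E\{Zf(X)\}\ge\frac{(\alpha\epsilon\sigma^2/80)^2}{24n^3}.$$

*Proof.* We use the following functions of the observed outcome $o$.

| $o$ | $0$ | $1$ | $-1$ |
|---|---|---|---|
| $\theta(o)$ | $1/2$ | $3/8$ | $1/8$ |
| $\phi(o)$ | $1/2$ | $3/2$ | $-5/2$ |
| $\zeta(o)$ | $1$ | $1$ | $-1$ |
| $s_1(o)$ | $0$ | $1/3$ | $-1$ |
| $s_2(o)$ | $-1$ | $1$ | $1$ |

Here $\theta$ is the law of $O$ when both working models are correct, $\phi(O)=\widetilde Y$, and $\zeta=\operatorname{sign}\phi$. Direct calculation gives
$$\sum_o\theta\zeta\phi=\frac98,\qquad \sum_o\theta s_1=\sum_o\theta s_2=0,\qquad \zeta=\frac32s_1-\frac14s_2+\frac34.\tag{A.2}$$

*Step 1: the set $S$.* Let $\xi=(x,o)$ be an observation and $\Xi$ a list of $n-1$ observations. Insert $\xi$ into $\Xi$ at a uniformly random position and run the rule. Let $w(\xi,\Xi)$ be the weight that $\xi$ receives. For an observed-data law $P$, define
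$$A_P(\xi)=n\,\mathrm E\,w(\xi,\Xi),\qquad \Xi\sim P^{n-1}.$$
Then
$$\mathrm E_P\sum_iW_ig(X_i)=\mathrm E_P(gA_P),\qquad \mathrm E_P|A_P|\le\mathrm E_P\sum_i|W_i|.\tag{A.3}$$

Let $P_0=D\otimes\theta$ and $A_0=A_{P_0}$. Define
$$\omega(x)=\sum_o\theta(o)\zeta(o)\{\phi(o)-A_0(x,o)\}\ \ge\ \frac98-\sum_o\theta(o)|A_0(x,o)|.$$
By (A.3), the last sum has mean at most $\Lambda$ under $D$. Since $9/8-2\sigma=\Lambda+\sigma$, Markov's inequality gives
$$D(\omega\ge2\sigma)\ge\frac{\sigma}{\Lambda+\sigma}\ge\frac{8\sigma}9.$$

Draw $K$ independent lists $\Xi_l\sim P_0^{n-1}$, each with its own insertion position and random bits, and fix them. Put
$$\widehat\omega(x)=\frac98-\frac nK\sum_{l=1}^K\sum_o\theta(o)\zeta(o)\,w((x,o),\Xi_l).$$
For each $x$ we have $\mathrm E|\widehat\omega(x)-\omega(x)|\le n/\sqrt K$. With $K=\lceil\{8n/(\alpha\beta\sigma^2)\}^2\rceil$, the event
$$\|\widehat\omega-\omega\|_{L_1(D)}\le\alpha\sigma^2/8\tag{A.4}$$
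has probability at least $1-\beta$. From now on, fix $\widehat\omega$ satisfying (A.4), and set $S=\{\widehat\omega\ge\sigma\}$. Then $D(S)\ge8\sigma/9-\sigma/8\ge\sigma/2$, which proves part 1.

*Step 2: three perturbations.* Let $U=\sigma Z/\widehat\omega(X)$ when $X\in S$, and $U=0$ otherwise. Then $|U|\le1$. Put $u(x)=\mathrm E(U\mid X=x)$ and $\bar u=\mathrm EU$. Define
$$\frac{dP_j}{dP_0}=1+\epsilon u(x)s_j(o)\quad(j=1,2),\qquad \frac{dP_3}{dP_0}=1+\epsilon\{u(x)-\bar u\}.$$
These are observed-data laws of members of $\mathcal P_{\rm DR}(\epsilon)$:

- Under $P_1$, $\pi^0=1/2$ and $\mu^0=(1+\epsilon u)/2$.
- Under $P_2$, $\mu^0=1/2$ and $\pi^0=(1+\epsilon u)/2$.
- Under $P_3$, both working models are correct and only the covariate law changes.

Each law can be sampled without knowing $u$, using one labelled example $(X,Z)$ per observation. For $j=1,2$, keep $X$ and draw $O$ with probabilities $\theta(o)\{1+\epsilon Us_j(o)\}$. For $j=3$, keep $X$ with probability $1/2+\epsilon U$, otherwise replace it by a fresh covariate, and draw $O$ from $\theta$. If the labels are replaced by independent fair signs, all three samplers produce $P_0$.

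*Step 3: the average weights must change.* Write $A_j=A_{P_j}$ and $\mathrm E_j=\mathrm E_{P_j}$, and put
$$\tau=\max_{1\le j\le3}\|A_j-A_0\|_{L_2(P_0)},\qquad G(x,o)=g(x)\{\phi(o)-A_0(x,o)\}.$$
By (3.1), the mean of $Yg(X)$ in the $j$th model is $\mathrm E_j(g\phi)$. So (A.3) and the bias bound give $|\mathrm E_j\{g(\phi-A_j)\}|\le b$ for $j=0,\dots,3$. All the densities above are at most $2$. Therefore
$$|\mathrm E_0G|\le b,\qquad|\mathrm E_jG|\le b+2\tau.$$
Substituting the densities yields
$$\epsilon|\mathrm E_0(Gus_j)|\le2b+2\tau\quad(j=1,2),\qquad \epsilon|\mathrm E_0(Gu)|\le3b+2\tau.$$
Combining these bounds with the last identity in (A.2), we obtain
$$\epsilon|\mathrm E_D(gu\omega)|=\epsilon|\mathrm E_0(Gu\zeta)|\le6b+5\tau.\tag{A.5}$$

On the other hand, $u\widehat\omega=\sigma1_S\,\mathrm E(Z\mid X)$. Under the hypothesis of part 2, (A.4) gives
$$|\mathrm E_D(gu\omega)|\ge\alpha\sigma^2/4-\alpha\sigma^2/8=\alpha\sigma^2/8.$$
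Since $6b=\alpha\epsilon\sigma^2/16$, inequality (A.5) implies
$$\tau\ge\alpha\epsilon\sigma^2/80.\tag{A.6}$$

*Step 4: from a change to a predictor.* Draw $j$ uniformly from $\{1,2,3\}$ and $\xi$ from $P_0$. Draw $\Xi,\Xi'$ from $P_j^{n-1}$ with the samplers of Step 2, and draw $\Xi_0,\Xi_0'$ from $P_0^{n-1}$. Given $j$, all these draws are independent. Using four independent runs of the rule, form
$$T=\tfrac14\{w(\xi,\Xi)-w(\xi,\Xi_0)\}\{w(\xi,\Xi')-w(\xi,\Xi_0')\}\in[-1,1].$$
Given $(j,\xi)$, the two factors are independent, each with mean $\{A_j(\xi)-A_0(\xi)\}/n$. Hence $\mathrm ET\ge\tau^2/(12n^2)$.

The statistic $T$ uses $m=2(n-1)$ labels. Let $H_i$ be its mean when the first $i$ labels are real and the others are independent fair signs. Then $H_m=\mathrm ET$, and $H_0=0$ by Step 2.

To draw $f$, choose $i$ uniformly from $\{1,\dots,m\}$. Draw and fix all the ingredients of $T$ except the $i$th labelled example, using real labels before position $i$ and fair signs after it. Let $T_i(x,z)$ be the value of $T$ when that example is $(x,z)$. Put
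$$f(x)=\{T_i(x,1)-T_i(x,-1)\}/2.$$
Since $T_i(x,z)-\{T_i(x,1)+T_i(x,-1)\}/2=zf(x)$, we have $\mathrm E\{Zf(X)\mid i\}=H_i-H_{i-1}$. Averaging over $i$ gives
$$\mathrm E\{Zf(X)\}=H_m/m\ge\tau^2/(24n^3).$$
Part 2 now follows from (A.6). $\square$

### A.3. Proof of Theorem 4.1

Take $\gamma_\Lambda\le\sigma^2/96$, so that Lemma A.1 applies to every covariate law. Let $D$ be the covariate law of the examples. Put $t_{\max}=\lceil(2/\sigma)\log(4/\alpha)\rceil$ and $\beta=1/(20t_{\max})$.

Start with $\mathcal X_1=\mathcal X$. At stage $t\le t_{\max}$, apply Lemma A.1 to the law of $(X,Z)$ given $X\in\mathcal X_t$, obtaining examples by rejection. This gives a set $S_t\subset\mathcal X_t$ and a sampler of functions $f_t$. Put $\mathcal X_{t+1}=\mathcal X_t\setminus S_t$. Each set is defined by fixed lists, so a membership test has polynomial cost and needs no new examples.

Call stage $t$ *regular* if $D(\mathcal X_t)\ge\alpha/2$. Impose a polynomial budget on rejection sampling, and stop creating stages if it is exceeded. Choose the budget so that this happens at some regular stage with probability at most $1/20$. With probability at least $9/10$, the conclusions of Lemma A.1 then hold at all regular stages.

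On this event, each regular stage removes at least a fraction $\sigma/2$ of the remaining probability. Since $(1-\sigma/2)^{t_{\max}}\le\alpha/4$, the sets $S_t$ of the regular stages cover all but at most $\alpha/2$ of the probability. They are disjoint, and $|\mathrm E\{Zg(X)\}|\ge\alpha$. So some regular stage satisfies
$$|\mathrm E\{Zg(X)1_{S_t}(X)\}|\ge\tfrac\alpha2D(S_t)\ge\tfrac{\alpha\sigma}4D(\mathcal X_t).$$
Part 2 of Lemma A.1 applies at this stage. The random function $f_t1_{\mathcal X_t}$ therefore has expected correlation with $Z$ at least
$$\kappa=\frac\alpha2\cdot\frac{(\alpha\epsilon\sigma^2/80)^2}{24n^3}.$$

Correlations are at most one, so each draw has correlation at least $\kappa/2$ with probability at least $\kappa/2$. Draw $O(1/\kappa)$ candidates during each stage. Estimate all their correlations to accuracy $\kappa/8$ on fresh examples, and return the best. By Hoeffding's inequality, polynomially many examples suffice. The returned function has correlation at least $\kappa/4$ with overall probability at least $2/3$. Decreasing $\gamma_\Lambda$ if necessary proves the theorem. $\square$

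### A.4. Proof of Theorem 4.2

Statement 1 clearly implies statement 2. Recall that the misclassification risk of $g$ is $[1-\mathrm E\{Yg(X)\}]/2$.

*Statement 2 implies statement 3.* Given $\alpha$, run the completion with $b=\gamma_1\alpha/8$. Its weighting rule satisfies (4.1), with $\epsilon=1/4$, for every $g\in\mathcal G_d$. By Theorem 4.1, whenever some $g\in\mathcal G_d$ has correlation at least $\alpha$ with $Z$, we can find in polynomial time a function $f$ with correlation at least $1/\mathrm{poly}(d,1/\alpha)$.

For $\vartheta$ uniform on $[-1,1]$, the classifier $\operatorname{sign}(f-\vartheta)$ has the same expected correlation. Repetition and validation give such a classifier with high probability.

We now use the agnostic boosting theorem (Kalai et al., 2008; Feldman, 2010). It assumes a learner which, for each $\alpha$, runs in time $\mathrm{poly}(d,1/\alpha)$ and achieves correlation $1/\mathrm{poly}(d,1/\alpha)$ on every distribution for which some member of the class has correlation at least $\alpha$. It concludes that the class is agnostically learnable in polynomial time. This is statement 3.

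*Statement 3 implies statement 1.* We apply the usual multiaccuracy iteration (Hébert-Johnson et al., 2018) to the pseudo-responses. By (3.1), $\mathrm E(\widetilde Y\mid X)=\mu^0(X)$ throughout $\mathcal P_{\rm DR}(2)$.

Maintain a function $q:\mathcal X\to[-1,1]$, starting from $q=0$. From fresh observations, create labels $Z\in\{-1,1\}$ with conditional mean $c\{\widetilde Y-q(X)\}/4$. This is possible because $|\widetilde Y-q|\le4/c$. Run the learner on $Z$ and on $-Z$, and negate the second output. At polynomial cost, one of the two resulting classifiers $f$ satisfies
$$\mathrm E\{(\mu^0-q)f\}\ge\sup_{g\in\mathcal G_d}|\mathrm E\{(\mu^0-q)g\}|-b/16.$$

Estimate the left side to accuracy $b/16$ for both classifiers. If an estimate is at least $b/8$, replace $q$ by $q+bf/16$ for that classifier, truncated to $[-1,1]$. This lowers $\mathrm E(\mu^0-q)^2$ by at least $b^2/256$. Otherwise stop, in which case $\sup_g|\mathrm E\{(\mu^0-q)g\}|\le b/4$.

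If all calls and estimates succeed, there are at most $256/b^2$ updates. Impose this cap, and make the total failure probability at most $b/4$.

Finally, return $Q_q$ on a fresh block of covariates, with $q_i=q(X_i)$. By contraction and the VC inequality, a block of size $\mathrm{poly}(d,1/b)$ makes the expected uniform deviation over $\{qg:g\in\mathcal G_d\}$ at most $b/4$. Hence $\mathrm{Err}\le b$. $\square$

### A.5. Proof of Corollary 4.1

We first record a consequence of Assumption 4.1.

**Lemma A.2.** *Let Assumption 4.1 hold, and take $\mathcal X$, the working models, $n$ and $\epsilon$ as in Corollary 4.1. Consider any weighting rule of mass at most one that is computed by polynomial-size circuits. For every large $\ell$, there is an $I$ for which the left side of (4.1), with $g=\chi_I$, exceeds $\gamma_1(1-2\eta)\epsilon$.*

*Proof.* Suppose this fails for infinitely many $\ell$. Apply Theorem 4.1 with $\alpha=1-2\eta$ to noisy parity examples. For every $I$, it finds a function with correlation at least $1/\mathrm{poly}(\ell)$, with probability at least $2/3$. Under uniform labels, every function has correlation zero with a fresh label. Estimating the correlation on polynomially many fresh examples distinguishes the two cases with constant advantage. This contradicts Assumption 4.1. $\square$

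Since $\chi_I^2=1$, the machine fitted to $\widehat P$ is $(1+\lambda)^{-1}\big(\int y\chi_I\,d\widehat P\big)\chi_I$. Its excess regularized risk under $P$ equals
$$\frac1{1+\lambda}\Big\{\int y\chi_I\,d\widehat P-\mathrm E(Y\chi_I)\Big\}^2.$$
Lemma A.2 and Jensen's inequality give the lower bound. For the doubly-robust machine, the integral is replaced by $n^{-1}\sum_i\widetilde Y_i\chi_I(X_i)$. This average is unbiased and has variance $O(1/n)$. $\square$

### A.6. Test functions built from the loss

In the rest of the appendix, $C$ depends only on the constants in Condition 4.1.

**Lemma A.3.** *Let Conditions 4.1 and 4.2 hold. For every $\nu\in\{-1,0,1\}^d$ and every $\psi:\mathbb R\to[-1,1]$, there is a function $\varphi$ on $\mathcal X$ with two properties.*

1. *The value $\varphi(x)$ is a convex combination of values $\psi(s)$ with $|s-\sqrt d\langle\nu,x\rangle|\le1/(32d)$.*
2. *For each label $y_0$, the function $1\{y=y_0\}\varphi(x)$ is a finite linear combination of functions $L(y,f(x))$ with $f\in\mathcal F$. The absolute values of the coefficients sum to at most $Cd^{2p+2}$.*

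*Proof.* The cardinal B-spline
$$N(s)=\frac1{p!}\sum_{l=0}^{p+1}(-1)^l\binom{p+1}l(s-l)_+^p$$
is nonnegative, is supported on $[0,p+1]$, and satisfies $\sum_{j\in\mathbb Z}N(s-j)=1$. Put $\Delta=1/\{32d(p+1)\}$ and $z(x)=\sqrt d\langle\nu,x\rangle/\Delta$. Then $|z(x)|\le d/\Delta$. The function
$$\varphi(x)=\sum_{|j|\le d/\Delta+p+1}\psi(j\Delta)\,N(z(x)-j)$$
has property 1.

Let $h=h_0\Delta/(3d)$ and $f_{j,l}(x)=t_{y_0}+h\{z(x)-j-l\}$. The slope of $f_{j,l}$ has norm at most $hd/\Delta$, and its intercept is within $2hd/\Delta$ of $t_{y_0}$. Hence $f_{j,l}\in\mathcal F$, and its values lie within $h_0$ of $t_{y_0}$.

Differences of order $p+1$ annihilate polynomials of degree $p$. Condition 4.1 therefore gives
$$\sum_{l=0}^{p+1}(-1)^l\binom{p+1}lL(y,f_{j,l}(x))=1\{y=y_0\}\,J_{y_0}h^pp!\,N(z(x)-j).$$
There are at most $Cd^2$ indices $j$, and $h^{-p}\le Cd^{2p}$. Property 2 follows. $\square$

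### A.7. Proof of Theorem 4.3

Assumption 4.1 implies that one-way functions exist (Blum et al., 1993). These imply secure stateless signature schemes (Rompel, 1990; Goldreich, 2004, Section 6.4). We use the following properties of such a scheme for $\ell$-bit messages.

- Key generation and signing take polynomial time.
- Given the public key, verification is a deterministic polynomial-size circuit that accepts every honestly signed message.
- A polynomial-size circuit may see the public key and signatures of polynomially many messages fixed in advance. It produces an accepted signature of a new message only with probability $\ell^{-\omega(1)}$.

Suppose, for a contradiction, that a polynomial-time completion has $\mathrm{Bias}\le b_n:=n^{-\delta}\epsilon_n$ for all large $n$, all $d\le n^\delta$ and all $P\in\mathcal P_{\rm DR}(\epsilon_n)$. We construct a weighting rule on $\{-1,1\}^\ell$ that violates Lemma A.2.

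*Step 1: encoding.* The rule receives observations $(M_i,O_i)$ with $M_i\in\{-1,1\}^\ell$. It generates keys and signs each $M_i$ independently. It then lists the values of all wires of the verification circuit, which we take to have fan-in at most two. Padding this list gives a vector $v_i\in\{-1,1\}^d$ whose first $\ell$ coordinates are $M_i$. Here $d\ge\ell$ is a power of four that depends only on $\ell$ and is polynomial in $\ell$.

The statement that all gates are evaluated correctly and the circuit accepts is a conjunction of at most $4d+1$ clauses. Each clause has at most three literals.

Put $X_i=v_i/\sqrt d\in\mathcal X$ and $n=d^{\lceil(2p+4)/\delta\rceil}$. Then $d\le n^\delta$, and both $n$ and $1/\epsilon_n$ are polynomially bounded in $\ell$.

Suppose that $(M,R,Y)$ has a law in $\mathcal P_{\rm DR}(\epsilon_n)$. Given the keys, the pairs $(X_i,O_i)$ are i.i.d. Moreover, $X$ determines $M$ and is independent of $(R,Y)$ given $M$. So, for every choice of keys, the encoded law $P$ also belongs to $\mathcal P_{\rm DR}(\epsilon_n)$.

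*Step 2: the rule.* Call $x\in\mathcal X$ *valid* if there is a vector $\bar v\in\{-1,1\}^d$ that satisfies all the clauses and has $\|\sqrt d\,x-\bar v\|_\infty\le1/(8d)$. In that case, let $M(x)$ be the first $\ell$ coordinates of $\bar v$. The vector $\bar v$ contains an accepted signature of $M(x)$.

The rule runs the completion on $(X_i,O_i)_{i\le n}$ and draws one point $(x,y)$ from $\widehat P$. If $x$ is valid and $M(x)=M_i$ for some $i$, it sets $W_i=y$ for the first such $i$. All other weights are zero. The rule has mass at most one and runs in polynomial time.

*Step 3: the completion is mostly valid.* Fix the keys. We apply Lemma A.3 in two ways.

- For each coordinate, let $\nu$ be the coordinate vector and $\psi(s)=1[\operatorname{dist}(s,\{-1,1\})>1/(16d)]$.
- For each clause with $l$ literals, let $\nu$ record their signs and let $\psi(s)=1\{s<1-l\}$. A sign vector $\bar v$ has $\langle\nu,\bar v\rangle=-l$ if it violates the clause, and $\langle\nu,\bar v\rangle\ge2-l$ otherwise.

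Let $V$ be the sum of the resulting functions $\varphi$. By property 1, $V\ge0$ everywhere and $V=0$ at every honest encoding.

Also, $V\ge1$ at every invalid point. If some coordinate of $\sqrt d\,x$ is farther than $1/(8d)$ from $\{-1,1\}$, the function for that coordinate equals one. Otherwise the rounded vector $\bar v$ violates a clause. Rounding changes $\sqrt d\langle\nu,x\rangle$ by at most $1/8$, so the function for that clause equals one.

Property 2, summed over both labels, now gives
$$\mathrm E\widehat P(x\text{ is invalid})\le\mathrm E\int V\,d\widehat P-\int V\,dP\le Cd^{2p+3}b_n.\tag{A.7}$$

*Step 4: parities are preserved.* Fix $I$, and let $\nu$ be the indicator vector of $I$ among the first $\ell$ coordinates. The parity $\prod_{j\in I}\bar v_j$ is a function of the integer $\langle\nu,\bar v\rangle$. Extend that function by zero to all other integers, and let $\psi(s)$ be its value at the integer nearest to $s$.

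Lemma A.3 gives a function $\varphi_I$ with $|\varphi_I|\le1$ and $\varphi_I(x)=\chi_I(M(x))$ at every valid $x$. By property 2,
$$\Big|\mathrm E\int y\varphi_I\,d\widehat P-\mathrm E\{Y\chi_I(M)\}\Big|\le Cd^{2p+2}b_n.\tag{A.8}$$

The quantity $\sum_iW_i\chi_I(M_i)$ equals $y\varphi_I(x)$ unless the sampled $x$ is invalid, or is valid with a new message. The second event is a forgery. Averaged over the keys, it has probability $\ell^{-\omega(1)}$. This bound is uniform over the input lists $(M_i,O_i)_{i\le n}$, because they are independent of the keys and the worst list can be built into the forging circuit.

Average (A.7) and (A.8) over the keys, and use $n^\delta\ge d^{2p+4}$. Uniformly in $I$ and in the law in $\mathcal P_{\rm DR}(\epsilon_n)$,
$$\Big|\mathrm E\sum_iW_i\chi_I(M_i)-\mathrm E\{Y\chi_I(M)\}\Big|\le Cd^{2p+3}b_n+\ell^{-\omega(1)}\le\frac{C\epsilon_n}{d}+\ell^{-\omega(1)}=o(\epsilon_n).$$
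This contradicts Lemma A.2. $\square$

### A.8. Proof of Corollary 4.2

Parts 1 and 2 follow from Lemma 3.1. For part 3, put $a=\max(a_1,a_2)$. Then
$$\mathcal P_{\rm DR}(n^{-a}/4)\subset\mathcal P(n^{-a_1},n^{-a_2}).$$
Apply Theorem 4.3 with $\min(\delta/2,1)$ in place of $\delta$, and use $\mathrm{Bias}\le\mathrm{Err}$. $\square$
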